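\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\HG}{\mathcal{H}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\DB}{\mathrm{DB}}
\newcommand{\vars}{\mathit{vars}}
\newcommand{\atom}{\mathit{atom}}
\newcommand{\lc}{\mathsf{lc}}
\newcommand{\gc}{\mathsf{gc}}
\newcommand{\red}{\mathsf{red}}

\title{Tree Projections and Local Consistency:\\
A Short Proof by Parity Lifting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Enforcing local consistency on a set of views is a standard way of attacking
conjunctive queries and constraint satisfaction problems. Greco and Scarcello
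determined when it is correct. Suppose that each query atom has its own view,
which holds only tuples of that atom and all those used by query answers. Then
local consistency guarantees an answer on every finite database if, and only
if, some core of the query has a tree projection with respect to the views.
Similar conditions characterize global consistency, and the correctness of the
answers over output variables contained in a view. Their proof of necessity
uses an infinite chase together with Rosati's finite controllability theorem.

This paper gives a short, self-contained proof of these characterizations, for
arbitrary arities and with repeated relation symbols and constants allowed. One
operation, which decorates tuples with parity bits, is applied $n$ times to
one-tuple relations, where $n$ is the number of variables. The result is finite
and locally consistent, and a tree projection can be read off any of its
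solutions. The price is a non-elementary bound on the size of the database.
\end{abstract}

\section{Introduction}

\subsection{Acyclicity and Local Consistency}

A collection of non-empty relations is \emph{locally consistent} if each tuple
has a matching tuple in every other relation. It is \emph{globally consistent}
if each tuple takes part in the join of the whole collection. The first
property can be enforced in polynomial time by semijoins, while the second is
the one needed to answer a query. Beeri, Fagin, Maier, and
Yannakakis~\cite{BFMY83} proved that the first always implies the second
exactly when the underlying hypergraph is acyclic.

\subsection{Beyond Acyclicity: Views and Tree Projections}

For a cyclic query $Q$, one can enforce local consistency on a richer set $\V$
of relations, called \emph{views}, such as the joins of all groups of $k$
atoms. The corresponding structural notion is due to Goodman and
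Shmueli~\cite{GoS84}. A \emph{tree projection} is an acyclic hypergraph that
covers the hypergraph $\HG_Q$ of the query and is covered by the hypergraph
$\HG_\V$ of the views.

If a tree projection exists, then local consistency answers the
query~\cite{SS93}. For the views associated with treewidth and generalized
hypertree width, a decomposition of the core of $Q$ is enough to decide whether
an answer exists~\cite{DKV02,CD05}. Greco and Scarcello~\cite{GS12} extended
this to arbitrary views and to output variables, and they proved the converse.

\subsection{The Question of Finite Counterexamples}

The converse is the difficult direction. From the absence of a tree projection
one must produce a database that is locally consistent and yet has no answer.
An infinite one is easily obtained by unfolding the views into a tree. For
finite databases, the literature offers the following.

\begin{itemize}
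\item[--] Direct constructions are known for special sets of views. They cover
the case where the views are just the atoms~\cite{BFMY83,AK21}, and the case
where they are all sets of variables of a given size~\cite{ABD07}.

\item[--] For arbitrary views, the proof in~\cite{GS12} expresses local
consistency by inclusion dependencies and extracts a tree projection from their
chase. Finiteness is supplied by Rosati's theorem~\cite{R11} that unions of
conjunctive queries are finitely controllable under such dependencies. This
theorem carries most of the difficulty.

\item[--] One may use instead the finite hypergraph covers of Otto~\cite{O12},
built from highly acyclic groups, or those of B\'ar\'any, Gottlob, and
Otto~\cite{BGO14}, which generalize Rosati's construction. These are again
substantial results. Fiuk~\cite{F26} recently found a simple probabilistic
proof of the finite model property of the guarded fragment. As he points out,
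however, random models do not avoid patterns such as triangles, and avoiding a
pattern is the task here.
\end{itemize}

\noindent\textbf{Is there a direct construction for arbitrary views?} This is
the question addressed below.

\subsection{Contribution}

We give such a construction, and use it to prove the main theorem
of~\cite{GS12} without appeal to any outside result. Let $\V$ include a view
for each atom of $Q$, and let $O$ be a set of variables contained in some view.
A finite database is \emph{legal} if the view of each atom holds only tuples of
that atom, and holds all those used by answers. Let $\atom(O)$ be an atom over
$O$ with a fresh relation symbol.

\begin{center}\fbox{\parbox{0.9\textwidth}{\em
These two conditions are equivalent:
\begin{enumerate}
\item[(1)] In every legal, locally consistent database, each tuple of a view
containing $O$ agrees on $O$ with an answer of $Q$.
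\item[(2)] Some core of $Q\wedge\atom(O)$ has a tree projection with respect
to $\HG_\V$.
\end{enumerate}}}\end{center}

The characterizations of the decision problem and of global consistency are
special cases, and those for decomposition methods follow quickly. The greedy
tree projections of~\cite{GS12} are a separate topic, not treated here.

The proof rests on one operation on relations, the \emph{parity lift}. Suppose
that we have a solution in the lifted relations, and that its values on the
border of a connected set $C$ of variables lie in a single tuple. A parity
count shows that, before the lift, the border \emph{together with one variable
of $C$} lies in a single tuple. This gives the next hyperedge of a tree
projection. Each lift thus removes one variable from $C$, and $n$ lifts are
enough for $n$ variables.

Several ingredients have precedents. Parity obstructions go back to
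Tseitin~\cite{T68} and are used against local consistency
in~\cite{ABD07,AK21}. Propagating a common value through a connected set of
variables is in the spirit of the counterexamples of~\cite{BFMY83}. The closest
constructions are those of Hodkinson and Otto~\cite{HO03}, who destroy unwanted
cliques by attaching to each element a function indexed by such cliques, and of
Hubi\v{c}ka, Kone\v{c}n\'y, and Ne\v{s}et\v{r}il~\cite{HKN22}, who attach and
flip bits to unwind induced cycles, and iterate to obtain locally tree-like
structures. What is new here, to our knowledge, is the lift of
Definition~\ref{def:lift} and its property in Lemma~\ref{lem:border}, which
make a separate treatment of cliques and cycles unnecessary. The recursion on
components is the usual one for decompositions (see, e.g., \cite{GLS02}), and
the sufficiency proof is classical. Our passage from hypergraphs to queries
follows~\cite{GS12} in tagging values with variables and adding the true
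answers to the views. Section~\ref{sec:methods} also adapts arguments from that
paper.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} proves the
characterization, with the new argument in Section~\ref{sec:back}.
Section~\ref{sec:methods} transfers it to decomposition methods, and
Section~\ref{sec:conclusion} discusses the size of the construction.

\section{Preliminaries}\label{sec:prelim}

\noindent\textbf{Hypergraphs.} A hypergraph $\HG$ is a finite set of finite
sets, its \emph{hyperedges}. Its \emph{nodes} are the elements of these sets,
and two nodes are \emph{adjacent} if they share a hyperedge. A non-empty set
$C$ of nodes is \emph{connected} if it induces a connected subgraph of the
adjacency graph. The \emph{components} of a set of nodes are its maximal
connected subsets. The \emph{border} $\partial C$ consists of the nodes outside
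$C$ that are adjacent to a node of $C$.

\medskip\noindent\textbf{Tree Projections.} A tree projection of a pair
$(\HG,\HG')$ is a finite tree whose vertices carry sets, called \emph{bags},
such that each hyperedge of $\HG$ is contained in a bag, each bag is contained
in a hyperedge of $\HG'$, and the bags containing any given node form a subtree
(the \emph{connectedness condition}). This is the usual notion, presented
through a join tree. Repeated bags, if unwanted, disappear on contracting edges
at which one bag contains the other.

\medskip\noindent\textbf{Queries and Databases.} A conjunctive query $Q$ is a
finite non-empty conjunction of relational atoms, whose terms are variables or
constants. A database $\DB$ is a finite set of ground atoms. An
\emph{assignment} maps a set of variables to values, and it acts on atoms
leaving their constants unchanged. We write $s[S]$ for the restriction of an
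assignment $s$ to $S$, and likewise for sets of assignments. The set $Q^\DB$ of
\emph{answers} consists of the assignments on $\vars(Q)$ that send every atom
of $Q$ into $\DB$. This also defines $q^\DB$ for a single atom $q$. For a query
or set of atoms $A$, we put $\HG_A=\{\vars(q)\mid q\in A\}$.

\medskip\noindent\textbf{Homomorphisms and Cores.} A homomorphism between
queries is a map on terms that fixes constants and sends atoms to atoms. A
subquery $Q'$ of $Q$ is \emph{homomorphically equivalent} to $Q$ if there is a
homomorphism from $Q$ to $Q'$. A \emph{core} is a minimal such subquery. Hence
every homomorphically equivalent subquery contains a core, and a tree
projection for the subquery serves for that core too. Like any self-map of a
finite set, a homomorphism $g$ from $Q$ to itself has an idempotent power
$g^m$, $m\geq1$. This power fixes every term of its image $g^m(Q)$.

\section{Characterizing Local Consistency}\label{sec:main}

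\subsection{Views, Families, and Faces}

\noindent\textbf{View Systems.} We adopt the setting of~\cite{GS12}. Fix a
query $Q$ and a \emph{view system} $\V$ for it. This is a finite set of atoms,
called views, over the variables of $Q$, that includes for each atom $q$ of $Q$
a view $w_q$ with $\vars(w_q)=\vars(q)$. Views contain no constants or repeated
variables, and each has its own relation symbol, not used in $Q$. A view $w$
\emph{covers} a set $O$ if $O\subseteq\vars(w)$. A database is \emph{legal} if
\[
Q^\DB[\vars(q)]\;\subseteq\; w_q^\DB\;\subseteq\; q^\DB
\qquad\text{for every atom $q$ of $Q$.}
\]
Nothing is required of the other views. A view $w$ is \emph{view consistent} in
$\DB$ if $Q^\DB[\vars(w)]\subseteq w^\DB$.

\medskip\noindent\textbf{Local and Global Consistency.} A \emph{family} $R$
gives each view $w$ a finite set $R_w$ of assignments on $\vars(w)$, called
\emph{tuples}. It is \emph{locally consistent} if no $R_w$ is empty and, for
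all views $w,w'$, each tuple of $R_w$ agrees with some tuple of $R_{w'}$ on
their common variables. We write $\lc(\V,\DB)$ if the family
$(w^\DB)_{w\in\V}$ is locally consistent. We write $\gc(\V,\DB,Q)$ if
$w_q^\DB=Q^\DB[\vars(q)]$ for every atom $q$ of $Q$.

\medskip\noindent\textbf{Faces.} We regard an assignment as a set of
variable--value pairs, called \emph{points}. A \emph{face} of $R$ is a subset
of a tuple of $R$. An assignment $s$ defined on the nodes of a hypergraph $\HG$
\emph{realizes} $\HG$ in $R$ if $s[e]$ is a face for every hyperedge $e$.

\begin{fact}\label{fact:extend}
In a locally consistent family $R$, a face whose domain is covered by a view
$w$ is contained in a tuple of $R_w$.
\end{fact}
\begin{proof}
Take a tuple containing the face, and then a tuple of $R_w$ agreeing with it.
\end{proof}

\subsection{From Tree Projections to Realizations\ldots}

Sufficiency comes from the familiar top-down extension along a tree.

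\begin{lemma}\label{lem:forth}
Let $R$ be locally consistent, let $(\HG,\HG_\V)$ have a tree projection, and
let $e\in\HG$. Every face with domain $e$ extends to an assignment realizing
$\HG$ in $R$.
\end{lemma}
\begin{proof}
Each bag $B$ is covered by a view. By Fact~\ref{fact:extend}, a face whose
domain lies in $B$ therefore extends to a face with domain $B$. Root the tree
at a bag containing $e$, extend the given face to that bag, and proceed
downwards. On reaching a bag, the connectedness condition says that its
variables already assigned are those shared with its parent. They carry a face,
which we extend to the bag. In the end every bag, and so every hyperedge of
$\HG$, carries a face.
\end{proof}

\subsection{\ldots and Back by Parity Lifting}\label{sec:back}

We now build a locally consistent family in which only hypergraphs having a
tree projection can be realized.

\begin{definition}[Parity lift]\label{def:lift}
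Let $R$ be a family. An \emph{entry} is a pair $(\sigma,p)$, where $\sigma$ is
a face of $R$ and $p\in\sigma$. A \emph{labeling} of a tuple $t$ is a map $f$
from the set of all entries to $\{0,1\}$ such that, for every non-empty face
$\sigma$,
\begin{equation}\label{eq:parity}
\sum_{p\in\sigma}f(\sigma,p)\ \text{ is odd}
\quad\Longleftrightarrow\quad \sigma\subseteq t.
\end{equation}
We call $f(\sigma,\cdot)$ the \emph{row} of $\sigma$. A point $p$ \emph{sees}
the entry $(\sigma,p')$ if
\[
p=p'\qquad\text{or}\qquad \sigma\cup\{p\}\text{ is not a face of }R.
\]
Let $f_p$ be the restriction of $f$ to the entries seen by $p$. The tuple $t^f$
is obtained from $t$ by replacing, at each point $p=(X,a)$, the value $a$ with
the pair $(a,f_p)$. The \emph{lift} of $R$ is the family $R^+$ with
\[
R^+_w=\{\,t^f\mid t\in R_w,\ f\text{ a labeling of }t\,\}.
\]
\end{definition}

These sets are finite. For an assignment $s$ with values from $R^+$, let $s^-$
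keep only the first component of each value. Since $(t^f)^-=t$, this sends
faces of $R^+$ to faces of $R$, and hence realizations to realizations.

\begin{example}
Let the views be the three edges of a triangle on $A,B,C$, each holding only
the all-zero tuple. Let $a,b,c$ be the three points, and consider the row of
$\sigma=\{a,b\}$. The points $a$ and $b$ see only their own bits, so the lifted
values of $A$ and $B$ store one bit each, say $\alpha$ and $\beta$. Since
$\{a,b,c\}$ is not a face, the lifted value of $C$ stores a whole row
$(\alpha',\beta')$. The view on $A,B$ makes $\alpha+\beta$ odd. The other two
views make $\alpha'+\beta'$ even and force $\alpha=\alpha'$ and $\beta=\beta'$.
So the triangle cannot be realized in the lift. With a further view on $A,B,C$,
the point $c$ would see nothing of this row, and the conflict would
vanish.\hfill$\lhd$
\end{example}

\begin{lemma}\label{lem:lc}
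If $R$ is locally consistent, then so is $R^+$.
\end{lemma}
\begin{proof}
Rows can be chosen independently, so every tuple has a labeling and no $R_w^+$
is empty. Given $t^f\in R_w^+$ and a view $w'$, choose $u\in R_{w'}$ agreeing
with $t$. For each face $\sigma$ contained in exactly one of $t$ and $u$, pick
a point $p_\sigma\in\sigma\setminus(t\cap u)$ and flip the bit
$f(\sigma,p_\sigma)$. By~\eqref{eq:parity}, the result $f'$ is a labeling of
$u$. No point $p\in t\cap u$ sees a flipped entry, because $p\neq p_\sigma$ and
$\sigma\cup\{p\}$ is contained in $t$ or in $u$. Hence $t^f$ and $u^{f'}$ agree
on their common variables.
\end{proof}

The argument of the example works with any connected set in place of the third
vertex of the triangle.

\begin{lemma}\label{lem:border}
Let $s$ realize $\HG$ in $R^+$, and let $C$ be a connected set of nodes such
that $s[\partial C]$ is a face of $R^+$. Then $s^-[\partial C\cup\{X\}]$ is a
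face of $R$ for some $X\in C$.
\end{lemma}
\begin{proof}
Put $\sigma=s^-[\partial C]$ and, for each node $X$, put $p_X=(X,s^-(X))$. Both
$\sigma$ and the singletons $\{p_X\}$ are faces of $R$. Suppose that
$\sigma\cup\{p_X\}$ is a face for no $X\in C$; in particular,
$\sigma\neq\emptyset$. Then for each $X\in C$ the value $s(X)$ stores a whole
row $\rho_X\colon\sigma\to\{0,1\}$. For each $Y\in\partial C$, the value $s(Y)$
stores a bit $b_Y$ for the entry $(\sigma,p_Y)$.

Let $e$ be a hyperedge meeting $C$, and choose a tuple $t^f\supseteq s[e]$.
Then
\[
\rho_X=f(\sigma,\cdot)\ \text{ for }X\in e\cap C,
\qquad
b_Y=f(\sigma,p_Y)\ \text{ for }Y\in e\cap\partial C .
\]
This row has even sum, because $t$ contains some $p_X$ with $X\in C$ and so
cannot contain $\sigma$. As $C$ is connected, all the $\rho_X$ are one and the
same even row $\rho$. Each $Y\in\partial C$ lies in a hyperedge meeting $C$, so
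$b_Y=\rho(p_Y)$. Thus $\sum_{Y\in\partial C}b_Y$ is even.

On the other hand, $s[\partial C]$ is contained in some tuple $u^{f'}$. Then
$\sigma\subseteq u$ and $b_Y=f'(\sigma,p_Y)$ for all $Y\in\partial C$. So the
same sum is odd, a contradiction.
\end{proof}

Let $R^0$ be the family in which each view holds only the all-zero tuple, and
let $R^{k+1}=(R^k)^+$. By Lemma~\ref{lem:lc}, every $R^k$ is locally
consistent.

\begin{theorem}\label{thm:back}
Let $n=|\vars(Q)|$. If a hypergraph $\HG$ on variables of $Q$ is realized in
$R^n$, then $(\HG,\HG_\V)$ has a tree projection.
\end{theorem}
\begin{proof}
For a connected set $C$, let $\HG(C)$ be the set of hyperedges meeting $C$. We
prove the following by induction on $k$.
\begin{quote}\em
Let $s$ realize $\HG$ in $R^k$, and let $C$ be connected, with $|C|\leq k$ and
$s[\partial C]$ a face of $R^k$. Then $(\HG(C),\HG_\V)$ has a rooted tree
projection whose bags lie in $C\cup\partial C$ and whose root bag contains
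$\partial C$.
\end{quote}
For $k=0$ there is no such $C$. For $k\geq1$, Lemma~\ref{lem:border} gives
$X\in C$ such that $s^-[B]$ is a face of $R^{k-1}$, where
$B=\partial C\cup\{X\}$. In particular, a view covers $B$. Each component $C_i$
of $C\setminus\{X\}$ has $|C_i|\leq k-1$ and $\partial C_i\subseteq B$. So the
induction hypothesis applies to $s^-$ and $C_i$, and gives a tree $T_i$. Attach
these trees below a new root with bag $B$.

All bags lie in $C\cup\partial C$. A hyperedge meeting $C$ either meets some
$C_i$ or is contained in $B$, so it lies in a bag. A node of $C_i$ occurs only
in $T_i$. A node of $B$ that occurs in $T_i$ belongs to $\partial C_i$, and
hence to the root bag of $T_i$. This gives the connectedness condition and
completes the induction.

The components of $\HG$ have empty borders, so the statement applies to each of
them with $k=n$. Attach the resulting trees below a root with an empty bag.
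\end{proof}

\subsection{From Hypergraphs to Queries}

\noindent\textbf{Computation Problem.} It remains to account for repeated
relation symbols and for output variables.

\begin{definition}[\cite{GS12}]
Let $O$ be a set of variables covered by some view. Put
$Q_O=Q\wedge\atom(O)$, where $\atom(O)$ lists the variables of $O$ under a
fresh relation symbol. The set $O$ is \emph{tp-covered} if
$(\HG_{Q'},\HG_\V)$ has a tree projection for some core $Q'$ of $Q_O$.
\end{definition}

\begin{theorem}[Greco and Scarcello]\label{thm:main}
For a set $O$ of variables covered by some view, these conditions are
equivalent:
\begin{enumerate}
\item[(1)] For every legal database $\DB$ with $\lc(\V,\DB)$, and every view
$w$ covering $O$, we have $w^\DB[O]\subseteq Q^\DB[O]$.
\item[(2)] $O$ is tp-covered.
\end{enumerate}
When they hold, the inclusions in (1) are equalities for every such database in
which some view covering $O$ is view consistent.
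\end{theorem}
\begin{proof}
$(2)\Rightarrow(1)$. Let $Q'$ be a core of $Q_O$ with a tree projection, and
let $g$ be a homomorphism from $Q_O$ to $Q'$. Since the symbol of $\atom(O)$ is
fresh, this atom belongs to $Q'$ and $g$ fixes $O$ pointwise. By
Lemma~\ref{lem:forth}, any $\theta\in w^\DB[O]$ extends to an assignment $s$
realizing $\HG_{Q'}$ in the family of view relations. For every atom
$q\neq\atom(O)$ of $Q'$, Fact~\ref{fact:extend} and legality give
$s[\vars(q)]\in w_q^\DB\subseteq q^\DB$. Hence $s\circ g$ is an answer of $Q$
extending $\theta$.

$(1)\Rightarrow(2)$. Let $R$ be the family $R^n$ of Theorem~\ref{thm:back},
with each value $a$ of a variable $X$ renamed to a new constant
$\langle X,a\rangle$. Let $\tau$ send $\langle X,a\rangle$ to $X$ and fix the
constants of $Q$. Over the relation symbols of $Q$, let $\DB$ consist of the
ground atoms
\[
t(q),\qquad\text{for $q$ an atom of $Q$ and }t\in R_{w_q}.
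\]
Note that $\tau(t(q))=q$. These atoms determine $Q^\DB$, and we complete the
database by setting
\[
w^\DB=R_w\cup Q^\DB[\vars(w)]\qquad\text{for every view }w.
\]
This database is legal by construction. It is locally consistent because $R$
is, and because the restrictions of an answer agree with each other.

Take any $t_0\in R_w$, where $w$ covers $O$. By (1), some answer $h$ satisfies
$h[O]=t_0[O]$. Then $g=\tau\circ h$ is a homomorphism from $Q$ to itself. It
fixes $O$ pointwise, so it also maps $Q_O$ to itself. Choose $m\geq1$ with
$g^m$ idempotent, and put
\[
Q'=g^m(Q_O),\qquad s=h\circ g^{m-1}.
\]
Then $s$ is an answer of $Q$, and $\tau\circ s=g^m$ fixes every term of $Q'$.

We check that $s$ realizes $\HG_{Q'}$ in $R$. First, $s[O]=t_0[O]$ is a face.
Next, let $q\neq\atom(O)$ be an atom of $Q'$. Since $s(q)\in\DB$, we have
$s(q)=t(q')$ for some atom $q'$ and some $t\in R_{w_{q'}}$. Applying $\tau$
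gives $q=q'$, so $s[\vars(q)]=t$ is a face. By Theorem~\ref{thm:back},
$(\HG_{Q'},\HG_\V)$ has a tree projection. As $Q'$ contains a core of $Q_O$,
the set $O$ is tp-covered.

For the last assertion, local consistency gives all views covering $O$ the same
projection on $O$. If one of them is view consistent, that projection contains
$Q^\DB[O]$.
\end{proof}

\begin{corollary}\label{cor:gc}
These conditions are equivalent:
\begin{enumerate}
\item[(1)] Every legal database with $\lc(\V,\DB)$ satisfies $\gc(\V,\DB,Q)$.
\item[(2)] The set $\vars(q)$ is tp-covered for every atom $q$ of $Q$.
\end{enumerate}
\end{corollary}
\begin{proof}
In a legal, locally consistent database, every view covering $\vars(q)$
projects onto $w_q^\DB$, which contains $Q^\DB[\vars(q)]$. So (1) says that
condition (1) of Theorem~\ref{thm:main} holds for every $O=\vars(q)$.
\end{proof}

\noindent\textbf{Decision Problem.} This is the case without output variables.

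\begin{corollary}\label{cor:decision}
These conditions are equivalent:
\begin{enumerate}
\item[(1)] Every legal database with $\lc(\V,\DB)$ satisfies
$Q^\DB\neq\emptyset$.
\item[(2)] $(\HG_{Q'},\HG_\V)$ has a tree projection for some subquery $Q'$
homomorphically equivalent to $Q$.
\item[(3)] $(\HG_{Q'},\HG_\V)$ has a tree projection for some core $Q'$ of $Q$.
\end{enumerate}
\end{corollary}
\begin{proof}
The equivalence of (2) and (3) was noted in Section~\ref{sec:prelim}. For (1)
and (3), take $O=\emptyset$ in Theorem~\ref{thm:main}. As $w^\DB$ is non-empty,
the inclusion $w^\DB[\emptyset]\subseteq Q^\DB[\emptyset]$ means
$Q^\DB\neq\emptyset$. The cores of $Q_\emptyset$ are those of $Q$ with the atom
$\atom(\emptyset)$ added, and this atom contributes only an empty hyperedge.
\end{proof}

If no relation symbol is repeated in $Q$, then each $Q_O$ is its own unique
core. The conditions in both corollaries then say that $(\HG_Q,\HG_\V)$ has a
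tree projection.

\section{Application to Decomposition Methods}\label{sec:methods}

In a decomposition method, the view relations are computed from the data. A
\emph{method} assigns to $Q$ a view system $\V$, and expands each database
$\DB$ over the symbols of $Q$ to a legal database. We require
\emph{completeness}: the relation of a view $w$ contains every assignment on
$\vars(w)$ that, for each atom $q$ of $Q$, agrees with some member of $q^\DB$.
The structural decomposition methods defined in~\cite{GS12} all meet this
requirement.

The \emph{reduct} $\red(\DB)$ is the union of all locally consistent
subfamilies of the computed view relations. It is either locally consistent or
empty, and it is the fixpoint reached by repeated semijoins.

\begin{theorem}\label{thm:methods}
Fix a method, and let $O$ be covered by one of its views for $Q$. These
conditions are equivalent:
\begin{enumerate}
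\item[(1)] $\red(\DB)_w[O]=Q^\DB[O]$ for every database $\DB$ over the symbols
of $Q$ and every view $w$ covering $O$.
\item[(2)] $O$ is tp-covered.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $S$ be a locally consistent family with $S_{w_q}\subseteq q^\DB$ for all
$q$. Each of its tuples agrees with a member of every $q^\DB$. By completeness,
$S$ is a subfamily of the computed relations, and hence of $\red(\DB)$.

Taking for $S$ the views of any legal, locally consistent expansion of $\DB$,
we see that (1) implies condition (1) of Theorem~\ref{thm:main}, and so (2).

Taking for $S$ the projections of $Q^\DB$, when there are answers, we see that
$Q^\DB[\vars(w)]\subseteq\red(\DB)_w$ always holds. A non-empty reduct
therefore gives a legal, locally consistent expansion of $\DB$. Under (2),
Theorem~\ref{thm:main} supplies the remaining inclusion in (1), which is
trivial for an empty reduct.
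\end{proof}

For $k\geq1$, the method $hw_k$ has a view for each subquery with at most $k$
atoms, filled with the answers of that subquery. Legality and completeness are
immediate. A query has \emph{generalized hypertree width} at most $k$ if it has
a tree projection with respect to its own $hw_k$ views.

\begin{corollary}
For the method $hw_k$, these conditions are equivalent:
\begin{enumerate}
\item[(1)] For every database $\DB$ over the symbols of $Q$, a non-empty reduct
implies $Q^\DB\neq\emptyset$.
\item[(2)] Some core of $Q$ has generalized hypertree width at most $k$.
\end{enumerate}
\end{corollary}
\begin{proof}
Answers always survive in the reduct. So, by Theorem~\ref{thm:methods} with
$O=\emptyset$, condition (1) holds exactly when some core $Q'$ has a tree
projection with respect to the views of $Q$. These include the views of $Q'$,
so (2) implies (1).

Conversely, take such a tree projection and intersect its bags with
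$\vars(Q')$. Let $g$ be an idempotent power of a homomorphism from $Q$ to $Q'$.
By minimality its image is all of $Q'$, so it fixes the terms of $Q'$. A bag
covered by at most $k$ atoms of $Q$ is therefore covered by their images under
$g$, which are atoms of $Q'$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The necessity of tree projections follows from two properties of the parity
lift: it preserves local consistency, and it forces the border of a connected
set to extend by one variable. These replace inclusion dependencies, the chase,
and finite controllability. Moreover, the family $R^n$ depends on the views
alone, so it serves for all cores and all sets of output variables at once.

The construction is not economical. A lift may increase the number of tuples
exponentially, so our bound on the size of $R^n$ is a tower of exponentials of
height $O(n)$. The characterizations make no claim about size, and when size
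matters the covers of~\cite{BGO14} give elementary bounds. It would be
interesting to obtain such bounds from an equally short argument.

\end{document}
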